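# Rigidity and Stability of the Single-Error Detection Bound for Linear Analog Error-Correcting Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog error-correcting codes (Analog ECCs) protect approximate vector–matrix multiplication against large errors in the presence of bounded noise. Jiang *et al.* recently proved that a real linear $[n,k]$ code with redundancy $r=n-k$ has single-error detection threshold $\Gamma_1\ge 2n/r$. Block checksums attain this bound when $r$ divides $n$. We ask which other codes attain or approach it, and whether any of them can also locate the error.

We prove that every real linear code with $\Gamma_1\le(1+\theta)\,2n/r$ has a parity-check matrix, with rows of $\ell_1$-norm $n/r$, within entrywise $\ell_1$-distance $4\theta n$ of a signed block checksum matrix. The linear dependence on $\theta$ is optimal. In particular, only block checksum codes attain the bound.

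We then show that the single-error correction threshold $\Gamma_2$ of every real linear code satisfies
$$r\ \ge\ \frac{2n}{\Gamma_1}+\frac{k}{8\,\Gamma_2}.$$
Row–column checksums match this up to the constant in the second term. When $r\mid n$ and $2r\le n\le r^2$, we determine the exact constant in the limit $\Gamma_1\to 2n/r$.

## I. Introduction

Analog and low-precision multipliers return results that are slightly wrong in every entry and, occasionally, badly wrong in a few. Roth [1] introduced Analog ECCs to tell these two effects apart. The ideal output is a codeword $\boldsymbol c$ of a linear $[n,k]$ code $\mathcal C\subset\mathbb R^n$, and the observed output is
$$\boldsymbol y=\boldsymbol c+\boldsymbol\varepsilon+\boldsymbol e ,$$
where $\|\boldsymbol\varepsilon\|_\infty\le\delta$ and $\boldsymbol e$ is sparse. Entries of $\boldsymbol e$ of magnitude above $\Delta$ must be detected or located.

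The achievable ratios $\Delta/\delta$ are governed by the height profile. The $m$-height $\mathsf h_m(\mathcal C)$ is the maximum, over nonzero codewords, of the largest magnitude of an entry divided by the $(m+1)$-st largest. Put $\Gamma_m(\mathcal C)=2(\mathsf h_m(\mathcal C)+1)$. By [1, Theorem 1], the least ratio $\Delta/\delta$ is $\Gamma_1(\mathcal C)$ for detecting one error and $\Gamma_2(\mathcal C)$ for locating it.

Throughout, $1\le k<n$ and $r=n-k$. Answering a question of Roth, Jiang, Liu, Huang, Bai, Zhang and Hou [2, Theorem 7] proved that $\mathsf h_1(\mathcal C)\ge k/r$, that is,
$$\Gamma_1(\mathcal C)\ge \frac{2n}{r}. \tag{1}$$
We measure the slack in (1) by the *excess redundancy*
$$\mathsf x(\mathcal C):=r-\frac{2n}{\Gamma_1(\mathcal C)}\ \ge 0 .$$

Call a matrix a *block matrix* if each column has exactly one nonzero entry and that entry is $\pm1$. Its rows are signed checksums on disjoint blocks of coordinates. A block matrix with $r$ blocks of equal size defines a code with $\mathsf x=0$. From this, [2] concludes that partitioned algorithm-based fault tolerance (ABFT) [6] is optimal for detection.

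Block checksums cannot tell which entry of a block is wrong, so one would like to have other optimal codes to choose from. This suggests two questions.

**Question A: Must a linear code that attains (1), or nearly attains it, be close to a block checksum code?**

**Question B: How much excess redundancy does a linear code need in order to locate an error at a given threshold $\Gamma_2$?**

We answer Question A affirmatively. Every linear code has a parity-check matrix, with rows of $\ell_1$-norm $n/r$, within entrywise $\ell_1$-distance $4n\,\mathsf x/r$ of a block matrix (Theorem 4). This follows from a strengthening of (1) that remains informative far from equality (Theorem 3).

For Question B, we prove that every linear code with finite $\Gamma_2$ has $\mathsf x\ge k/(8\Gamma_2)$, which is tight up to the constant. We also prove $\mathsf x\,\Gamma_2\ge 2k(1-12\,\mathsf x)$. The constant $2$ is exact as $\mathsf x\to0$ when $r\mid n$ and $2r\le n\le r^2$ (Theorem 5).

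To our knowledge, neither question has been considered before. Other work on Analog ECCs gives constructions for multiple errors [3], formulas for the height profile [4], and the optimal exponent of $\Gamma_2$ at fixed redundancy [5]. The trace estimate behind (1) is closely related to a rank inequality of Fan and Hoffman [7].

The closest structural results that we know of are in Banach space theory. Dor [8] showed that unit vectors of $L_1$ that behave like the standard basis of $\ell_1$ are concentrated on disjoint sets. Johnson and Schechtman [9] found a proportional number of such vectors in any subspace of $L_1$ whose distance from Euclidean space is of maximal order. Question A requires a full basis, with a loss that vanishes in the extremal case. We obtain one by applying determinantal, or volume, sampling [10], [11] to the auxiliary matrix of [2].

Section II collects notation and known facts. Section III answers Question A. Section IV answers Question B and discusses consequences, and Section V concludes.

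## II. Preliminaries

### A. Notations and Mathematical Definitions

Table I lists the notation.

**Table I. Notation.**

| Notation | Description |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$. |
| $\mathcal C^\perp$ | The dual code, of dimension $r$. |
| $\lVert A\rVert_\infty$ | The largest $\ell_1$-norm of a row of the matrix $A$. |
| $\lVert A\rVert_\Sigma$ | The entrywise norm $\sum_{i,j}\lvert A_{i,j}\rvert$. |
| $V_S$ | The submatrix of $V$ formed by the rows indexed by $S$. |
| $\boldsymbol h_j$ | Column $j$ of the matrix $H$. |
| $\boldsymbol 1_s$ | The $s$-th standard unit vector. |
| $t_+$ | $\max\{t,0\}$. |

We use two classical facts [12].

- *Cauchy–Binet formula.* If $V$ has $p$ columns, then $\det(V^TV)=\sum_{|S|=p}\det(V_S)^2$.
- *Schur's inequality.* The eigenvalues of a real square matrix $M$, counted with algebraic multiplicity, satisfy $\sum_i|\lambda_i|^2\le\sum_{i,j}M_{i,j}^2$.

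### B. Analog Error-Correcting Codes

A *check* is a vector $\boldsymbol a\in\mathcal C^\perp$ with $\|\boldsymbol a\|_1\le1$. Noise alone never triggers the test $|\langle\boldsymbol a,\boldsymbol y\rangle|>\delta$, while a single error at position $j$ triggers it whenever its magnitude exceeds $2\delta/|a_j|$. For $i\ne j$, define
$$w_j:=\max\{a_j:\boldsymbol a\text{ is a check}\},\qquad w_{i|j}:=\max\{a_i:\boldsymbol a\text{ is a check},\ a_j=0\}.$$
The next theorem restates the cases $m=1,2$ of the dual formula for the height profile, with the convention $2/\infty=0$.

**Theorem 1** ([4, Theorem 2 and footnote 6]). *Every linear code satisfies*
$$\frac{2}{\Gamma_1(\mathcal C)}=\min_j w_j,\qquad \frac{2}{\Gamma_2(\mathcal C)}=\min_{i\ne j}w_{i|j}.$$

Call an $r\times n$ matrix *normalized* for $\mathcal C$ if its rows lie in $\mathcal C^\perp$ and have $\ell_1$-norm $1$. The rows need not be independent. Define
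$$\mathsf T(\mathcal C):=\sum_{j=1}^n w_j,\qquad \mathsf B(\mathcal C):=\max_{H\text{ normalized}}\ \sum_{j=1}^n\|\boldsymbol h_j\|_\infty .$$
Sums such as $\mathsf T$ are called total sensitivities in [13]. Theorem 1 gives
$$\mathsf T(\mathcal C)\ge \frac{2n}{\Gamma_1(\mathcal C)}=r-\mathsf x(\mathcal C). \tag{2}$$

A normalized matrix has $\|H\|_\Sigma=r$. Hence $r-\mathsf B(\mathcal C)$ is the least total magnitude that must be deleted from a normalized matrix to make the supports of its rows disjoint.

## III. The Answer to Question A

### A. Geometric Insights

Let $H$ be a normalized parity-check matrix. The zonotope $\mathcal S_H=\{H\boldsymbol\varepsilon:\|\boldsymbol\varepsilon\|_\infty\le1\}$ lies in the cube $[-1,1]^r$ and touches every facet. The ray $\{t\boldsymbol h_j:t\ge0\}$ leaves the zonotope at $t=1/w_j$ and leaves the cube at $t=1/\|\boldsymbol h_j\|_\infty$. Comparing $\mathsf B$ with $\mathsf T$ therefore asks how well a circumscribed parallelotope can approximate the zonotope along these $n$ rays.

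The proof of (1) in [2] takes one separating hyperplane for each ray. It places the corresponding checks in the rows of an $n\times n$ matrix $A$ and bounds the trace of $A$. To obtain a parallelotope, we must keep only $r$ of these rows.

Independent sampling fails even for a block checksum code, since $r$ uniformly random rows miss about a $1/e$ fraction of the blocks. We instead choose a set of rows with probability proportional to its squared volume. Such a set never contains two parallel rows, and for a block checksum code it meets every block exactly once.

### B. Proof of the Stability Theorem

We begin with the row-selection lemma. Inequality (4) in its proof is an elementary case of the stochastic domination of determinantal measures [10].

**Lemma 2.** *Let $A\in\mathbb R^{n\times n}$ have $\|A\|_\infty\le1$, rank $p\ge1$ and eigenvalues $\lambda_1,\dots,\lambda_n$. Then some set $S\subset[n]$ indexes $p$ linearly independent rows of $A$ and satisfies*
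$$\sum_{j=1}^n\max_{s\in S}|A_{s,j}|\ \ge\ \sum_{i=1}^n|\lambda_i|^2\ \ge\ \frac{\operatorname{Tr}(A)^2}{p}.$$

*Proof.* At most $p$ eigenvalues are nonzero, so the second inequality follows from Cauchy–Schwarz.

For the first, fix $z>1$ and let $|A|$ be the matrix with entries $|A_{i,j}|$. Define the row vector
$$\boldsymbol\pi=\sum_{m\ge0}z^{-m}\,(1,\dots,1)\,|A|^m .$$
The series converges because $\|A\|_\infty\le1$. All entries of $\boldsymbol\pi$ are positive, and $\boldsymbol\pi|A|=z(\boldsymbol\pi-(1,\dots,1))$. Hence
$$\sum_i\pi_i|A_{i,j}|\le z\,\pi_j\qquad\text{for all }j. \tag{3}$$

Let $\Lambda=\operatorname{diag}(\sqrt{\pi_1},\dots,\sqrt{\pi_n})$. Let $V$ be an $n\times p$ matrix whose columns form an orthonormal basis of the column space of $\Lambda A$. Choose a random $p$-subset $S\subset[n]$ with probability $\det(V_S)^2$. These probabilities sum to $1$ by Cauchy–Binet. Since $\Lambda A=VR$ for a $p\times n$ matrix $R$ of rank $p$, every set of positive probability indexes independent rows of $A$.

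Let $J\subset[n]$, and put $G=V_{[n]\setminus J}^T\,V_{[n]\setminus J}$. By Cauchy–Binet, $\Pr[S\cap J=\emptyset]=\det G$. The eigenvalues of $G$ lie in $[0,1]$, so $\det G$ is at most the smallest of them. For any nonzero vector $\boldsymbol f=V\boldsymbol v$, it follows that
$$\Pr[S\cap J\ne\emptyset]\ \ge\ 1-\frac{\boldsymbol v^TG\boldsymbol v}{\boldsymbol v^T\boldsymbol v}\ =\ \frac{\sum_{i\in J}f_i^2}{\sum_{i}f_i^2}. \tag{4}$$

Fix a nonzero column $j$ of $A$, and write $M_q=\sum_i\pi_i|A_{i,j}|^q$. Apply (4) to column $j$ of $\Lambda A$, with $J=\{i:|A_{i,j}|>t\}$, and integrate over $t>0$. This gives
$$\mathbb E\max_{s\in S}|A_{s,j}|\ \ge\ \frac{M_3}{M_2}\ \ge\ \frac{M_2}{M_1}\ \ge\ \frac1z\sum_i\frac{\pi_i}{\pi_j}A_{i,j}^2 ,$$
where the second step is Cauchy–Schwarz and the third is (3). The inequality between the two ends also holds for zero columns.

Summing over $j$ and applying Schur's inequality to $\Lambda A\Lambda^{-1}$, we obtain
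$$\mathbb E\sum_j\max_{s\in S}|A_{s,j}|\ \ge\ \frac1z\sum_{i,j}\bigl(\Lambda A\Lambda^{-1}\bigr)_{i,j}^2\ \ge\ \frac1z\sum_i|\lambda_i|^2 .$$
Thus the best set of $p$ independent rows achieves at least $z^{-1}\sum_i|\lambda_i|^2$. Its value does not depend on $z$, so letting $z\to1$ proves the lemma. ∎

The lemma yields the following strengthening of the trace bound.

**Theorem 3.** *Every linear $[n,k]$ code $\mathcal C$ has a normalized parity-check matrix $H$ with*
$$\sum_j\|\boldsymbol h_j\|_\infty\ge\frac{\mathsf T(\mathcal C)^2}{r}. \tag{5}$$
*Consequently,*
$$\frac{\mathsf T^2}{r}\le\mathsf B\le\mathsf T\le r\qquad\text{and}\qquad r-\mathsf T\le r-\mathsf B\le2\,(r-\mathsf T). \tag{6}$$
*Moreover, the factor $2$ cannot be replaced by a constant below $1+1/\sqrt2$. No inequality $\mathsf B/r\ge c\,(\mathsf T/r)^q$ with $c>0$ and $q<2$ holds for all codes.*

*Proof.* **Part 1: The inequalities.** Let row $j$ of $A$ be a check whose $j$-th entry is $w_j$. Then $\|A\|_\infty\le1$, $\operatorname{rank}(A)\le r$ and $\operatorname{Tr}(A)=\mathsf T>0$.

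Take the rows given by Lemma 2, extend them to a basis of $\mathcal C^\perp$, and scale every basis vector to $\ell_1$-norm $1$. The scaling does not shrink the selected rows, so (5) holds.

Every normalized matrix has $\|\boldsymbol h_j\|_\infty\le w_j$. Hence $\mathsf T^2/r\le\mathsf B\le\mathsf T$, which also gives $\mathsf T\le r$. The rest of (6) follows from
$$r-\frac{\mathsf T^2}{r}=(r-\mathsf T)\Bigl(1+\frac{\mathsf T}{r}\Bigr)\le2(r-\mathsf T). \tag{7}$$

**Part 2: The factor.** Consider the $[4,2]$ code with parity-check columns $(\cos\frac{j\pi}4,\sin\frac{j\pi}4)^T$, $j\in[4]$. Its checks form an octagon whose vertices are the checks of norm $1$ with a zero entry. The magnitudes of the entries of a vertex are a cyclic shift of
$$\frac{(0,1,\sqrt2,1)}{2+\sqrt2},$$
and all four shifts occur.

By convexity, the maxima defining $w_j$ and $\mathsf B$ are attained at vertices. Thus $w_j=\sqrt2-1$. Any two distinct shifts give $\sum_j\|\boldsymbol h_j\|_\infty=\sqrt2$, so $\mathsf B=\sqrt2$. Therefore
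$$\frac{r-\mathsf B}{r-\mathsf T}=\frac{2-\sqrt2}{6-4\sqrt2}=1+\frac1{\sqrt2}.$$

**Part 3: The exponent.** Let the parity-check columns be all $n=2^r$ vectors $\boldsymbol\sigma\in\{\pm1\}^r$. The dual codewords are $(\langle\boldsymbol u,\boldsymbol\sigma\rangle)_{\boldsymbol\sigma}$ for $\boldsymbol u\in\mathbb R^r$. For uniformly random $\boldsymbol\sigma$, Khintchine's inequality [14] states that
$$\|\boldsymbol u\|_2/\sqrt2\le\mathbb E|\langle\boldsymbol u,\boldsymbol\sigma\rangle|\le\|\boldsymbol u\|_2 .$$
Taking $\boldsymbol u$ proportional to column $j$ gives $w_j\ge\sqrt r/n$, so $\mathsf T\ge\sqrt r$.

Every check has $\|\boldsymbol u\|_2\le\sqrt2/n$. The sub-Gaussian maximal inequality [15, Section 2.5] gives
$$\mathbb E\max_{s\in[r]}|\langle\boldsymbol u_s,\boldsymbol\sigma\rangle|\le\sqrt{2\ln(2r)}\,\max_s\|\boldsymbol u_s\|_2 ,$$
so $\mathsf B\le2\sqrt{\ln(2r)}$. Letting $r\to\infty$ rules out every $q<2$. ∎

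By (2) and (6), the bound (1) improves to
$$\Gamma_1(\mathcal C)\ \ge\ \frac{2n}{\sqrt{r\,\mathsf B(\mathcal C)}} .$$
We now answer Question A.

**Theorem 4.** *Let $\mathcal C$ be a linear $[n,k]$ code, and put $\theta=\mathsf x(\mathcal C)/r$. There are a parity-check matrix $H$ of $\mathcal C$, with all rows of $\ell_1$-norm $n/r$, and a block matrix $H_0$ such that*
$$\|H-H_0\|_\Sigma\le4\theta n. \tag{8}$$
*The block sizes $n_s$ of $H_0$ satisfy $\sum_{s}|n_s-n/r|\le4\theta n$. In particular, equality holds in (1) if and only if $r\mid n$ and $\mathcal C$ is defined by a block matrix with $r$ blocks of size $n/r$.*

*Moreover, (8) is tight within a factor of $2$ for every code with $w_1=\dots=w_n$. For such a code, every pair $H,H_0$ of this form has $\|H-H_0\|_\Sigma\ge2\theta n$.*

*Proof.* **Part 1: The upper bound.** Let $\widehat H$ be the matrix in (5), and let $c_j$ be the largest magnitude in its $j$-th column. Set $H=(n/r)\widehat H$. To form $H_0$, replace one entry of largest magnitude in each column by its sign (taking $+1$ in a zero column), and set all other entries to zero. Using $|t|=2t_+-t$, we get
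$$\frac rn\|H-H_0\|_\Sigma=\Bigl(r-\sum_jc_j\Bigr)+\sum_j\Bigl|c_j-\frac rn\Bigr|=2\Bigl(r-\sum_jc_j\Bigr)+2\sum_j\Bigl(c_j-\frac rn\Bigr)_+ .$$

Put $D=r-\mathsf T$, so that $0\le D\le\theta r$ by (2) and (6). By (5) and (7), $r-\sum_jc_j\le2D$.

We also have $c_j\le w_j$, and $w_j\ge(1-\theta)r/n$ by Theorem 1. Hence
$$\sum_j\Bigl(c_j-\frac rn\Bigr)_+\le\sum_j\Bigl(w_j-\frac{(1-\theta)r}{n}\Bigr)=\theta r-D .$$
Altogether, $\frac rn\|H-H_0\|_\Sigma\le2D+2\theta r\le4\theta r$, which is (8).

Row $s$ has norm $n/r$ in $H$ and norm $n_s$ in $H_0$. The bound on block sizes therefore follows from the triangle inequality.

**Part 2: The equality case.** If $\theta=0$, then $H=H_0$ and all blocks have size $n/r$. Conversely, such a matrix gives $w_j\ge r/n$ for all $j$, so equality holds in (1).

**Part 3: Tightness.** If all $w_j$ are equal, then $\mathsf T=(1-\theta)r$. Given $H$ and $H_0$, let $Y$ be the sum of $|H_{s,j}|$ over the support of $H_0$. Then $Y\le(n/r)\mathsf T=(1-\theta)n$. The entries outside this support contribute $n-Y$ to $\|H-H_0\|_\Sigma$, and those inside contribute at least $n-Y$. The total is at least $2\theta n$. ∎

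## IV. The Answer to Question B

### A. Proof of the Trade-Off

Two columns of a block matrix that lie in the same block are parallel, so errors in these positions cannot be distinguished. The next theorem shows how much of this obstruction survives at positive excess.

**Theorem 5.** *Let $\mathcal C$ be a linear $[n,k]$ code with $\Gamma_2(\mathcal C)<\infty$. Then $\mathsf x=\mathsf x(\mathcal C)$ is positive, and*
$$\Gamma_2(\mathcal C)\ \ge\ \max\Bigl\{\frac{k}{8\,\mathsf x},\ \frac{2k}{\mathsf x}-24k\Bigr\}. \tag{9}$$
*Moreover, these bounds are tight in the following sense.*

1. *Let $2\le a\le b$ be integers with $ab\mid n$. Every linear code of length $n$ with $\Gamma_1\le2a$ and $\Gamma_2\le2b$ has $r\ge\frac na+\frac{k}{16b}$, and some such code has $r=\frac na+\frac{k}{b-1}$.*
2. *If $r\mid n$ and $2r\le n\le r^2$, there is a sequence of $[n,n-r]$ codes with $\mathsf x\to0$ and $\mathsf x\,\Gamma_2\to2k$.*

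*Proof.* Put $\beta=2/\Gamma_2>0$ and $D=r-\mathsf T$. Since $D\le\mathsf x$, it suffices for (9) to prove
$$k\beta\le16D\qquad\text{and}\qquad k\beta\,(1-12D)\le D. \tag{10}$$

**Part 1: The blocks.** Let $H$ be a normalized matrix attaining $\mathsf B$. Assign each column $j$ to a row in which its magnitude is largest, and call that magnitude $c_j$. Let $I_s$ be the set of columns assigned to row $s$.

Changing the signs of coordinates affects none of our parameters. We may therefore assume that
$$\boldsymbol h_j=c_j\boldsymbol 1_s+\boldsymbol q_j\qquad(j\in I_s),$$
where the $s$-th entry of $\boldsymbol q_j$ is zero and $\|\boldsymbol q_j\|_\infty\le c_j$.

Let $\eta_s=\sum_{j\notin I_s}|H_{s,j}|$, so that $\sum_{j\in I_s}c_j=1-\eta_s$. By Theorem 3,
$$\eta:=\sum_s\eta_s=\sum_j\|\boldsymbol q_j\|_1=r-\mathsf B\le2D. \tag{11}$$

**Part 2: An auxiliary code.** Choose $\lfloor|I_s|/2\rfloor$ disjoint pairs inside each $I_s$. This gives at least $(n-r)/2=k/2$ pairs. Order each pair $(i,j)$ so that $c_i\le c_j$. Put $t_{ij}=c_i/c_j\in[0,1]$, with $t_{ij}=0$ if $c_j=0$.

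Extend each $\boldsymbol a\in\mathcal C^\perp$ to a vector $\widetilde{\boldsymbol a}$ by appending, for each pair, the entry $a_i-t_{ij}a_j$. The extended vectors form the dual of a longer code $\widetilde{\mathcal C}$ with the same redundancy $r$. The pairs are disjoint, so $\|\widetilde{\boldsymbol a}\|_1\le2\|\boldsymbol a\|_1$. We bound $\mathsf T(\widetilde{\mathcal C})$ from below.

*Old coordinates.* If $\boldsymbol a$ is row $s$ of $H$, the appended entries vanish for the pairs inside $I_s$. Hence $\|\widetilde{\boldsymbol a}\|_1\le1+\eta_s$. The coordinates in $I_s$ therefore contribute at least
$$\frac{1-\eta_s}{1+\eta_s}\ge1-2\eta_s .$$

*New coordinates.* For each pair $(i,j)$, Theorem 1 gives a check of $\mathcal C$ with $a_j=0$ and $a_i\ge\beta$. The coordinate of this pair therefore contributes at least $\beta/2$.

Applying the bound $\mathsf T\le r$ to $\widetilde{\mathcal C}$ gives
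$$r\ \ge\ r-2\eta+\frac k2\cdot\frac\beta2 .$$
Thus $k\beta\le8\eta\le16D$. This is the first inequality in (10), and it shows that $\mathsf x>0$.

**Part 3: A packing bound.** The second inequality in (10) is trivial unless $D<1/12$. We therefore assume this, so that $\eta<1/6$. Put $K=1/(1-2\eta)$.

The sets $I_s$ are disjoint, so every $\boldsymbol u\in\mathbb R^r$ satisfies
$$\|\boldsymbol u^TH\|_1\ \ge\ \sum_s|u_s|(1-\eta_s)-\sum_s|u_s|\eta_s\ \ge\ \|\boldsymbol u\|_1/K .$$
Hence $H$ has rank $r$, and every check equals $\boldsymbol u^TH$ for some $\boldsymbol u$ with $\|\boldsymbol u\|_1\le K$. Since $\beta>0$, no column of $H$ is zero, so every $c_j$ is positive.

Put $\boldsymbol p_j=\boldsymbol q_j/c_j$ and $\rho_j=\beta/(Kc_j)$. For distinct $i,j\in I_s$, take a check $\boldsymbol a=\boldsymbol u^TH$ with $a_j=0$ and $a_i\ge\beta$. Then
$$\beta\le a_i-\frac{c_i}{c_j}a_j=c_i\langle\boldsymbol u,\boldsymbol p_i-\boldsymbol p_j\rangle\le Kc_i\|\boldsymbol p_i-\boldsymbol p_j\|_\infty .$$
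Exchanging $i$ and $j$ as well, we obtain
$$\|\boldsymbol p_i-\boldsymbol p_j\|_\infty\ge\max\{\rho_i,\rho_j\}. \tag{12}$$

Let $Q=\prod_{m=1}^r(\zeta_m-1,\zeta_m)$, where the $\zeta_m$ are independent and uniform in $(0,1)$. This is a random open unit cube containing the origin. Let $E_j$ be the event $\boldsymbol p_j\in\rho_jQ$. A union bound over the coordinates gives
$$\Pr[E_j]\ge1-\frac{\|\boldsymbol p_j\|_1}{\rho_j}=1-\frac{K\|\boldsymbol q_j\|_1}{\beta}.$$

For $j\in I_s$, these events are pairwise disjoint. Indeed, if $E_i$ and $E_j$ both occur and $\rho_i\ge\rho_j$, then both points lie in the open cube $\rho_iQ$ of side $\rho_i$, contrary to (12). It follows that
$$|I_s|-1\le\frac K\beta\sum_{j\in I_s}\|\boldsymbol q_j\|_1 .$$
Summing over $s$ and using (11), we get
$$k\beta\le K\eta. \tag{13}$$

**Part 4: A sharper comparison of $\eta$ with $D$.** Let $\mu_s$ be the maximum of $u_s$ subject to $\|\boldsymbol u^TH\|_1\le1$, and let $\boldsymbol u^{(s)}$ attain it. Then $1\le\mu_s\le K$, and $(\boldsymbol u^{(s)})^TH$ has norm $1$.

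Let $j\in I_s$. Since $\|\boldsymbol q_j\|_\infty\le c_j$, every $\boldsymbol u$ with $\|\boldsymbol u^TH\|_1\le1$ satisfies
$$\langle\boldsymbol u,\boldsymbol h_j\rangle\le|u_s|c_j+(K-|u_s|)\|\boldsymbol q_j\|_\infty\le\mu_sc_j+(K-1)\|\boldsymbol q_j\|_1 .$$
The right-hand side is therefore an upper bound on $w_j$.

The entries of $\boldsymbol u^{(s)}$ other than the $s$-th have total magnitude at most $K-1$. Hence
$$\langle\boldsymbol u^{(s)},\boldsymbol h_j\rangle\ge\mu_sc_j-(K-1)\|\boldsymbol q_j\|_1\ge w_j-2(K-1)\|\boldsymbol q_j\|_1 .$$

The $r$ checks $(\boldsymbol u^{(s)})^TH$ form a normalized matrix. Summing over all $j$ thus gives $\mathsf B\ge\mathsf T-2(K-1)\eta$. Together with (13) and (11), this yields
$$D\ \ge\ \eta-2(K-1)\eta\ =\ K\eta\,(1-6\eta)\ \ge\ k\beta\,(1-12D).$$
This completes the proof of (9).

**Part 5: Row–column checksums.** The lower bound in statement 1 follows from $r\ge2n/\Gamma_1+k/(8\Gamma_2)$, which restates the first bound in (9).

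For the construction, take the code of $a\times b$ arrays whose rows and columns all sum to zero [6]. It has dimension $(a-1)(b-1)$ and redundancy $a+b-1$. Each position lies in one line of $a$ entries and one line of $b$ entries, and no other position lies in both. Theorem 1 gives $\Gamma_1\le2a$ and $\Gamma_2\le2b$.

The direct sum of $n/(ab)$ copies satisfies the same two bounds and has $r=n/a+k/(b-1)$.

**Part 6: Perturbed block checksums.** Let $L=n/r$, so that $2\le L\le r$, and let $0<\xi\le1/2$. Index the rows by $s\in\mathbb Z_r$ and the columns by pairs $(s,t)$ with $0\le t\le L-1$. Define
$$\boldsymbol h_{(s,0)}=\boldsymbol 1_s,\qquad \boldsymbol h_{(s,t)}=\boldsymbol 1_s+\xi\,\boldsymbol 1_{s+t}\quad(t\ge1).$$
This matrix has rank $r$, and each row $\boldsymbol R_s$ has norm $\gamma=L+(L-1)\xi$. Thus $w_j\ge1/\gamma$ for all $j$, and
$$\mathsf x\le r-n/\gamma=k\xi/\gamma .$$

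For distinct columns $i=(s,t)$ and $j=(s',t')$, define
$$\boldsymbol a=\begin{cases}\boldsymbol R_s-H_{s,j}\,\boldsymbol R_{s'}&\text{if }s'\ne s,\\ \boldsymbol R_{s+t}&\text{if }s'=s\text{ and }t\ne0,\\ \xi\boldsymbol R_s-\boldsymbol R_{s+t'}&\text{if }s'=s\text{ and }t=0.\end{cases}$$
In each case $a_j=0$ and $\|\boldsymbol a\|_1\le(1+\xi)\gamma$. In the first case $a_i\ge1-\xi^2\ge\xi$, and in the other two $a_i=\xi$.

Theorem 1 now gives $\Gamma_2\le2(1+\xi)\gamma/\xi$, so $\mathsf x\,\Gamma_2\le2k(1+\xi)$. Letting $\xi\to0$ and comparing with (9) proves statement 2. ∎

### B. Discussion

**Discussion on the optimal codes.** When $r\mid n$, Theorem 4 shows that the construction in [1], [2] is the only optimal one, up to permutations and sign changes of the coordinates.

For arbitrary $n$ and $r$, Roth's construction gives $\Gamma_1\le2\lceil n/r\rceil$. Any code that does at least as well has $\theta<r/n$. It therefore has a parity-check matrix of total magnitude $n$ within distance $4r$ of a block matrix. This restricts the optimal codes, but it does not decide the conjecture in [2] on their exact threshold when $r\nmid n$.

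Closeness in Theorem 4 must be measured in aggregate. Take any fixed code with $\Gamma_1\le2L$, where $L$ is an integer, and form its direct sum with many checksum blocks of size $L$. Then $\theta\to0$, although the fixed summand is unchanged.

**Connection to ABFT.** The usual ABFT decoder compares each syndrome entry with a threshold. For a normalized matrix $H$, it detects a single error at position $j$ whenever the error's magnitude exceeds $2\delta/\|\boldsymbol h_j\|_\infty$. If a code has $\Gamma_1=g\cdot2n/r$, Theorem 3 supplies a parity-check matrix for which the harmonic mean of these ratios $2/\|\boldsymbol h_j\|_\infty$ is at most $g^2\cdot2n/r$. In this average sense, a nearly optimal code never needs a more elaborate decoder.

In the partitioned scheme discussed in [2], each output tile is, up to signs, a codeword of the row–column code of Part 5. The shorter checksums alone give the detection threshold $2a$, and the longer ones serve to locate the error. Theorem 5 shows that no linear code with the same two thresholds can reduce this additional redundancy by more than a constant factor.

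**Further discussion.** Two constants remain undetermined. The best factor in (6) lies between $1+1/\sqrt2$ and $2$. The best $c$ for which $\mathsf x\,\Gamma_2\ge ck$ holds for all codes with finite $\Gamma_2$ lies between $1/8$ and $4-2\sqrt2$. The latter value comes from the $[4,2]$ code in Theorem 3, which has $\mathsf x=6-4\sqrt2$ and $\Gamma_2=2(2+\sqrt2)$. In particular, the limiting constant $2$ in (9) does not hold at every excess.

## V. Conclusion

Among real linear codes, only block checksum codes attain the bound $\Gamma_1\ge2n/r$. A code that comes within a factor $1+\theta$ of the bound has a suitably scaled parity-check matrix within entrywise distance $4\theta n$ of a block matrix. As a consequence, locating a single error at threshold $\Gamma_2$ costs at least $k/(8\Gamma_2)$ redundant symbols beyond the $2n/\Gamma_1$ required for detection. Row–column checksums show that this cost has the right order.
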